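# Resilient State Estimation for Generic Nonlinear Systems with One Observer per Sensor: $m$ Inputs Blind at Most $m$ Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies smooth input-affine systems with a bounded state, $m$ known bounded inputs, and $p$ scalar sensors, of which $q$ may be corrupted. A sensor is *blind* on a trajectory if its own output does not determine the full state. We prove that, generically, no measurable input blinds more than $m$ sensors on any time interval. This holds for almost every choice of sensors on any plant whose equilibria have finite order, and for almost every drift when any $m+1$ sensor gradients are independent. For such systems and $p\ge 2q+m+1$, one estimator per sensor followed by order statistics recovers the state, with no observable decomposition and no search over sensor subsets. Detection needs only $p\ge q+m+1$. Under a further condition on the linearizations at equilibria, finite-dimensional observers converge at any assigned exponential rate, up to an error due to noise. For almost every choice of sensors, both counts are necessary on short intervals, provided that the state dimension exceeds $2m$ and the drift and input vector fields are independent somewhere.

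## I. Introduction

Control systems that receive measurements over a network must keep working when some of them are forged [1]. For linear systems, the state can be recovered under attacks on $q$ sensors exactly when the system remains observable after any $2q$ sensors are deleted [2]–[4]. The recovery problem is NP-hard in general [5], and the general methods search through subsets of sensors. The search disappears when every sensor observes the whole state, because a median of the individual estimates is then resilient [6]. Voting also works under weaker linear conditions [5], [7].

For nonlinear systems, Kim *et al.* [8] attach a high-gain observer to each sensor. They assume that each sensor splits the plant into a uniformly observable part and an unobservable part, and they search among $\binom pq$ subsets. The search is shortened in [9] when these parts have further structure. The schemes in [10], [11] assume instead that a robust observer is available for each of combinatorially many subsets.

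These works leave open whether one observer per sensor can serve a typical nonlinear plant, and how many sensors this would take. The obstacle is the input. A typical sensor confuses two states under some inputs but not under others, so the decomposition assumed in [8] is exceptional (Remark 3).

In this paper, we show that the input can choose which sensors fail, but generically it can choose only $m$ of them. Every other sensor determines the whole state *by itself* (Theorem 1). This is proved for a given plant with equilibria of finite order and almost all sensors, and for given sensors with independent gradients and almost every drift.

A blind sensor can report that it is uncertain. The system therefore behaves like a repetition code, in which the input causes $m$ erasures and the attack causes $q$ errors. This leads to detection with $q+m+1$ sensors and estimation with $2q+m+1$ sensors (Theorems 2–4). Under a dimension condition and a rank condition, these numbers are exact for almost all sensors on short intervals (Corollary 1).

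The closest earlier results concern generic observability. Without inputs, one generic sensor suffices [12]–[14]. Gauthier and Kupka [15], [16] proved that generic systems with more outputs than inputs are observable for all smooth inputs, and they also treated measurable inputs for analytic systems. Balde and Jouan [17] considered single-input affine systems and inputs with bounded derivatives. These results already suggest the count $2q+m+1$. However, they say that $m+1$ sensors determine the state *jointly*, which leaves the subset search in place. We prove that one of any $m+1$ sensors does so *alone*.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Consider

$$\dot x=F(x,u):=f(x)+G(x)u,\qquad y_i=h_i(x)+a_i+v_i,\quad i\in[p]:=\{1,\dots,p\},\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $p>m\ge1$, and $f$, $G=[g_1,\dots,g_m]$ and $h_i$ are $C^\infty$. We use the maximum norm.

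An *input* is a measurable function with values in a compact convex set $\mathcal U$ with nonempty interior. It is known to the estimator. A *run* is a pair $(x,u)$ of a solution and its input, on an interval of positive length, such that $x$ stays in $\mathcal X:=\{\|x\|\le M\}$.

The noise satisfies $|v_i|\le\nu$ for a known $\nu\ge0$. The attacks $a_i$ are arbitrary locally integrable signals. Sensor $i$ is *honest* on an interval if $a_i=0$ there, and is *attacked* otherwise. We wish to detect attacks and to estimate $x$ when at most $q$ sensors are attacked.

An *equilibrium* is a pair $(\bar x,\bar u)\in\mathcal X\times\mathcal U$ with $F(\bar x,\bar u)=0$. A function is *flat* at a point if it vanishes there together with all its derivatives. The following assumptions are used only where they are cited.

**Assumption 1.** Every equilibrium $(\bar x,\bar u)$ has *finite order*: there is no smooth curve $\gamma$ with $\gamma(0)=\bar x$ and $\dot\gamma(0)\neq0$ such that $F(\gamma(t),\bar u)$ is flat at $t=0$. ◇

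**Assumption 2.** At every equilibrium, $G(\bar x)$ has rank $m$ and $\partial_xF(\bar x,\bar u)$ is cyclic, i.e., each of its eigenvalues has geometric multiplicity one. ◇

Neither assumption involves the sensors. Assumption 1 holds if $\partial_xF$ is nonsingular at the equilibria. By the Łojasiewicz inequality, it also holds if $F$ is analytic and each $\bar x$ is an isolated zero of $F(\cdot,\bar u)$.

### B. Preliminaries

The first lemma is the usual dimension count.

**Lemma 1.** Let $W\subset\mathbb R^d$ be open, let $\mathcal P$ be a finite-dimensional vector space, and let $\Theta:W\times\mathcal P\to\mathbb R^e$ be smooth, with $e>d$. The set of $P\in\mathcal P$ for which some $w\in W$ makes $\Theta(w,P)=0$ and $D\Theta(w,P)$ surjective has measure zero. ◇

*Proof:* These pairs $(w,P)$ form a manifold of dimension less than $\dim\mathcal P$. Its projection to $\mathcal P$ is null. ∎

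Such counts require derivatives of the input. The next lemma supplies them. For analytic systems, measurable inputs are regularized by stratification in [16, Ch. 4] and [18]. Here we need the constraints to hold only to infinite order at one point. Call a curve *moving* if it is not constant on any subinterval.

**Lemma 2.** Let $Z(z,w)$ be smooth and affine in $w\in\mathbb R^s$, $s\ge0$. Let $z$ solve $\dot z=Z(z,w)$ on an interval, for a bounded measurable $w$. Suppose that $\phi(z(t))\equiv0$ for a smooth map $\phi$, and that $\pi_1z,\dots,\pi_lz$ are moving for some linear maps $\pi_j$. Then there are a time $t_0$ and a smooth $\mathbb R^s$-valued function $\tilde w$, defined near $0$, whose solution with $\tilde z(0)=z(t_0)$ has these properties: $\phi(\tilde z(t))$ is flat at $t=0$, and $\pi_j\dot{\tilde z}(0)\ne0$ for all $j$. ◇

**Lemma 3.** Under Assumption 1, there is a countable family of smooth maps $e$, from open subsets of $\mathbb R^m$ to $\mathbb R^n$, such that every equilibrium has the form $(e(\bar u),\bar u)$. ◇

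Both lemmas are proved in the Appendix.

Each of our observers reports a *box*, i.e., a product of compact intervals. We combine $p$ boxes by the rule of Schmid and Schossmaier [19], a variant of Marzullo's [20]. In each coordinate, the *fused box* $\hat B$ runs from the $(q+1)$-th largest left endpoint to the $(q+1)$-th smallest right endpoint. Computing it takes $O(np)$ comparisons. A set *lies within $R$ of $x$* if all its points do.

**Lemma 4.** If at least $p-q$ boxes contain $x$ and at least $q+1$ boxes lie within $R$ of $x$, then $\hat B$ contains $x$ and lies within $R$ of $x$. ◇

*Proof:* In coordinate $j$, at most $q$ left endpoints exceed $x_j$, and at least $q+1$ are no smaller than $x_j-R$. So the selected left endpoint is in $[x_j-R,x_j]$. The right endpoint is treated symmetrically. ∎

## III. Main Results

### A. Notation and Terminology

**Definition 1.** Let $(x,u)$ be a run.

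- A *twin* for sensor $i$ is a curve $x'\neq x$ such that $(x',u)$ is a run on the same interval and $h_i(x')\equiv h_i(x)$.
- A *tangent witness* for sensor $i$ is a nonzero solution of $\dot\xi=\partial_xF(x,u)\xi$ with $Dh_i(x)\xi\equiv0$.

Both are called *witnesses*. The sensor is *blind* on the run if it has a twin, and *singular* if it has a witness of either kind. Let $b_0$ and $b_1$ be the largest numbers of blind and of singular sensors, respectively, over all runs. ◇

Different sensors may have different witnesses. By uniqueness of solutions, distinct solutions with the same input never meet, and a tangent witness never vanishes. Hence witnesses remain witnesses on subintervals.

Genericity is meant in the measure sense of [14]. Put $K:=(n+m)(m+2)+1$ and fix an integer $D_0\ge(m+2)(K+2)$. A statement holds *for almost every choice of sensors* if, given any smooth $h_1,\dots,h_p$, it holds for $h_1+P_1,\dots,h_p+P_p$ for Lebesgue-almost all polynomials $P_i$ of degree at most $D_0$. The phrase *for almost every drift* refers in the same way to $f+P$, with $P$ a vector polynomial. Arbitrarily small perturbations therefore suffice. We keep writing $h_i$ and $f$ for the perturbed functions.

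Polynomials of degree at most $D_0$ realize arbitrary jets of order $K+1$ at any $m+2$ distinct points. To prescribe the jet at one point, take for each other point an affine function that vanishes there but not at the first. Multiply their $(K+2)$-th powers by a suitable polynomial of degree at most $K+1$, and then sum over the points.

### B. The Number of Blind Sensors

**Theorem 1.**

1. Under Assumption 1, $b_0\le m$ for almost every choice of sensors. Under Assumptions 1 and 2, $b_1\le m$ for almost every choice of sensors.
2. Suppose that any $m+1$ of the gradients $Dh_i$ are linearly independent at every point of $\mathcal X$. Then, for almost every drift, $b_0\le m$, and $b_1\le m$ whenever the perturbed plant satisfies Assumption 2.
3. Assumption 1 holds for almost every drift. If $m\le2$ and $G$ has rank $m$ on $\mathcal X$, so does Assumption 2. ◇

The idea is that keeping a sensor blind along a moving curve imposes an equation at every instant, and this uses up one input channel. The next lemma makes this precise.

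**Lemma 5.** The following holds for almost every choice of sensors and, under the gradient condition of Theorem 1, for almost every drift. Let $(x,u)$ be a run such that $u(t)$ lies in an affine subspace of dimension $s$ for almost all $t$. If $x$ is moving, at most $s$ sensors are singular. If $x$ is constant, at most $s$ sensors have a moving twin. ◇

*Proof:* Suppose that a set $J$ of $s+1$ sensors violates the claim. Choose one witness for each, taking moving twins if $x$ is constant. Let $x^0=x$, and let $x^1,\dots,x^l$ be the distinct twins chosen. Stack these curves and the chosen tangent witnesses $\xi^i$ into a vector $z$. For $i\in J$, define

$$\begin{aligned}
\phi_i(z)&=h_i(x^0)-h_i(x^j),&\tau_i&=0,&&\text{if its witness is }x^j,\\
\phi_i(z)&=Dh_i(x^0)\xi^i,&\tau_i&=1,&&\text{if its witness is }\xi^i.
\end{aligned}$$

The *pivot* of $i$ is $x^0$ if $x$ is moving, and is the twin of $i$ otherwise.

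Write $u=u_0+Sw$ with $w\in\mathbb R^s$. Then $z$ obeys a smooth system affine in $w$, and $\phi_i(z)\equiv0$. By Lemma 2, we can pass to a smooth $w$ for which every $\phi_i(z(t))$ is flat at $t=0$ and every pivot has nonzero initial velocity. The points $x^j(0)$ are still distinct and in $\mathcal X$, and $\xi^i(0)\ne0$. In particular,

$$\Theta_{i,k}:=\Big(\frac d{dt}\Big)^{k-\tau_i}\phi_i(z(t))\Big|_{t=0}=0,\qquad i\in J,\quad 2\le k\le K+1.\tag{2}$$

These $(s+1)K$ expressions are smooth functions of the perturbation and of the unknowns $z(0),u_0,S,w(0),\dots,w^{(K)}(0)$. The number of unknowns is at most

$$n(m+2)+m(m+1)+s(K+1)\le sK+K-1.$$

There are finitely many choices of $s$, $J$ and the pattern of witnesses. By Lemma 1, it remains to show that the derivative of (2) is surjective.

Choose a linear functional $\ell$ that is nonzero on the initial velocities of the pivots and on all $\xi^i(0)$. Fix $(i,k)$, let $x^*$ be the pivot of $i$, and put $\sigma=\ell(\dot x^*(0))$. Let $Q_k$ be a polynomial whose jet of order $K+1$ equals that of $\ell(\cdot-x^*(0))^k$ at $x^*(0)$ and is zero at the other points $x^j(0)$. Below, $\delta$ denotes the derivative in $\varepsilon$ at $0$, with the unknowns held fixed.

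*Perturbed sensors.* Add $\varepsilon Q_k$ to $h_i$. Only $\phi_i$ changes, and

$$\delta\phi_i=c\,t^{k-\tau_i}+O(t^{k-\tau_i+1}),\qquad c\neq0.\tag{3}$$

Here $c=\pm\sigma^k$ for a twin, and $c=k\sigma^{k-1}\ell(\xi^i(0))$ for a tangent witness.

*Perturbed drift.* Choose $\eta\in\mathbb R^n$ with $Dh_i(x^*(0))\eta=1$ and $Dh_{i'}(x^*(0))\eta=0$ for the other $i'\in J$. Add $\varepsilon Q_{k-1}\eta$ to $f$. Integrating the variational equations gives

$$\delta x^*=\tfrac1k\sigma^{k-1}t^k\eta+O(t^{k+1}),\qquad 
\delta\xi=\sigma^{k-2}\ell(\xi(0))\,t^{k-1}\eta+O(t^k).$$

The second formula applies to each tangent witness $\xi$; these occur only when $x^*=x^0$. The other curves vary by $O(t^{K+2})$. Hence (3) holds again, while $\delta\phi_{i'}=O(t^{k-\tau_{i'}+1})$ for $i'\ne i$.

In both cases, the direction attached to $(i,k)$ changes $\Theta_{i,k}$ and no other $\Theta_{i',k'}$ with $k'\le k$. These directions give a triangular matrix with nonzero diagonal, which proves surjectivity. ∎

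*Proof of Theorem 1:* For parts 1) and 2), discard the null set of Lemma 5. Suppose that some run has $m+1$ blind sensors, or that Assumption 2 holds and some run has $m+1$ singular sensors. Choose one witness for each, using only twins in the first case. After shrinking the interval finitely many times, $x$ and each twin are either constant or moving. By Lemma 5 with $s=m$, $x$ is a constant $x^0$.

Let $J_c$ and $J_t$ be the sets of sensors whose chosen witnesses are constant twins and tangent witnesses, respectively. Let $x^1,\dots,x^l$ be the distinct constant twins, with $x^{j(i)}$ belonging to $i\in J_c$. The convex set

$$V:=\{\bar u\in\mathcal U: F(x^j,\bar u)=0,\ 0\le j\le l\}$$

contains $u(t)$ for almost all $t$. Let $s$ be its dimension. By Lemma 5, at most $s$ sensors have moving twins, so

$$|J_c|+|J_t|>m-s.\tag{4}$$

Some $s$ coordinates parametrize the affine hull of $V$. Choose $\bar u\in V$ for which these coordinates are rational. Then $\bar u$ lies in an affine subspace $E$ of dimension $m-s$ that belongs to a fixed countable family.

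If $J_t\neq\emptyset$, Assumption 2 gives $s=0$, so $u=\bar u$ almost everywhere. In that case $A:=\partial_xF(x^0,\bar u)$ is cyclic, and $(A,Dh_i(x^0))$ is unobservable for $i\in J_t$. We show that the situation just described confines the perturbation to a null set.

1\) By Lemma 3, $x^j=e_j(\bar u)$ for maps $e_j$ from a countable family that does not depend on the sensors. For $w\in E$ in their common domain, define

$$\Delta_i(w,P_i)=h_i(e_0(w))-h_i(e_{j(i)}(w)),\qquad i\in J_c.$$

For $i\in J_t$, let $\Delta_i(w,P_i)$ be the determinant of the observability matrix of $(\partial_xF(e_0(w),w),Dh_i(e_0(w)))$.

Each $\Delta_i(\bar u,\cdot)$ is a polynomial in the coefficients of $P_i$ that vanishes at the actual $P_i$. It is not the zero polynomial, because $x^0\ne x^{j(i)}$ in the first case and $A$ is cyclic in the second. Hence some partial derivative $\Theta_i$ of $\Delta_i$ in these coefficients, possibly of order zero, vanishes at $(\bar u,P_i)$ and has nonzero gradient in $P_i$ there.

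The $\Theta_i$ involve different $P_i$, so their joint derivative is surjective. By (4), they outnumber the $m-s$ unknowns $w$. Lemma 1 applies to each of the countably many systems obtained in this way.

2\) For $i\in J_t$, the Hautus test gives an eigenvector of $A$ annihilated by $Dh_i(x^0)$. Its real and imaginary parts span an invariant subspace. Let $W_1,\dots,W_r$ be the distinct subspaces so obtained, with $W_{k(i)}$ belonging to $i$. Their sum is direct because $A$ is cyclic.

Let $d_k=\dim W_k$. Write $W_k$ as the range of an $n\times d_k$ matrix $Y_k$ in which $d_k$ chosen rows form the identity, and let $Y_k^1$ be its first column. For suitable matrices $\Lambda_k$, we have

$$\begin{aligned}
&\text{(a)}\quad h_i(x^0)-h_i(x^{j(i)})=0,&&i\in J_c,\\
&\text{(b)}\quad Dh_i(x^0)Y_{k(i)}^1=0,&&i\in J_t,\\
&\text{(c)}\quad F(x^j,\bar u)=0,\quad \partial_xF(x^0,\bar u)Y_k-Y_k\Lambda_k=0,&&\text{for all }j,k.
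\end{aligned}$$

Regard $\bar u\in E$, the $x^j$, the free entries of $Y_k$, and $\Lambda_k$ as unknowns. The pair $(Y_k,\Lambda_k)$ contributes $nd_k$ unknowns and $nd_k$ equations in (c). By (4), there are more equations than unknowns.

The derivative is block triangular, and each diagonal block is surjective:

- Equations (a) involve only the $x^j$, and their gradients in $x^0$ are independent.
- Equations (b) do not involve $P$. The independent covectors $Dh_i(x^0)$ with $k(i)=k$ vanish on $W_k$, so they remain independent on any complement of $W_k$. The free entries of $Y_k^1$ range over such a complement.
- Equations (c) are independent in $P$. Indeed, the values $P(x^j)$ and the matrix $DP(x^0)$ are arbitrary, and $[Y_1,\dots,Y_r]$ has full column rank.

Lemma 1 again applies to each of countably many systems.

3\) A curve that violates Assumption 1 can be parametrized so that one coordinate is $\bar x_j+t$. Its jet of order $m+1$, together with $\bar u$, has $n(m+2)-1$ free entries. The derivatives of $F(\gamma(t),\bar u)$ of orders $0,\dots,m+1$ give $n(m+2)$ equations. They are independent, as is seen by adding $(x_j-\bar x_j)^k\eta$ to $f$. Apply Lemma 1.

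If the Jacobian at an equilibrium is not cyclic, then $F=0$ and $(\partial_xF)Y=\lambda Y$ for an $n\times2$ matrix $Y$ with two rows forming the identity. For real $\lambda$, these are $3n$ equations in the $3n+m-3$ unknowns $(\bar x,\bar u,Y,\lambda)$. For nonreal $\lambda$, they are $5n$ real equations in $5n+m-6$ unknowns, and $[\operatorname{Re}Y,\operatorname{Im}Y]$ has rank four. In both cases the equations are independent in $P(\bar x)$ and $DP(\bar x)$. Lemma 1 applies when $m\le2$. ∎

**Remark 1.** Conditions at the equilibria cannot be omitted. At an equilibrium with a noncyclic Jacobian, every scalar sensor is singular. Next, suppose that a constant input has a regular curve of equilibria in $\mathcal X$, along which all $h_i$ have a strict local minimum at the same interior point. By the intermediate value theorem, all sensors are blind at a nearby equilibrium, and this persists under small changes of the $h_i$. ◇

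### C. Detection of Sensor Attack

Fix any window length $T>0$. Multiply $f$ and $G$ by a compactly supported cutoff that equals one near $\mathcal X$. This changes neither the runs nor $b_0,b_1$. Solutions now exist globally. Over time $T$, they are $L$-Lipschitz in the initial state, for some $L\ge1$ that is independent of the input.

Consider a window $[t-T,t]$ of a run, and put $x_-:=x(t-T)$. For $\chi\in\mathcal X$, let $\varphi_\chi$ be the solution that starts from $\chi$ at time $t-T$ with the same input. Sensor $i$ assigns to $\chi$ the cost

$$c_i(\chi):=\frac1T\int_{t-T}^t\Big(|h_i(\varphi_\chi(\tau))-y_i(\tau)|+\operatorname{dist}(\varphi_\chi(\tau),\mathcal X)\Big)d\tau .$$

Let $d_i(\chi)$ be the same integral with $h_i(x)$ in place of $y_i$. If sensor $i$ is honest on the window, then

$$c_i(x_-)\le\nu,\qquad d_i(\chi)\le c_i(\chi)+\nu.\tag{5}$$

**Proposition 1.**

1. If $b_0\le m$, there is a nondecreasing function $\omega$ with $\lim_{\delta\to0}\omega(\delta)=\omega(0)=0$ that has the following property. For every run, window and $\delta\ge0$, all but at most $m$ sensors satisfy
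$$d_i(\chi)\le\delta\ \Rightarrow\ \|\chi-x_-\|\le\omega(\delta),\qquad\forall\chi\in\mathcal X.$$
2. If $b_1\le m$, there is $\mu>0$ such that, for every run and window, all but at most $m$ sensors satisfy
$$d_i(\chi)\ge\mu\|\chi-x_-\|,\qquad\forall\chi\in\mathcal X.\tag{6}$$
In particular, one can then take $\omega(\delta)=\delta/\mu$. ◇

The proof is in the Appendix.

Give sensor $i$ the following set-valued moving-horizon estimator (cf. [21], [22]). It reports the smallest box $B_i(t)$ that contains

$$\{\varphi_\chi(t):\chi\in\mathcal X,\ c_i(\chi)\le\nu\},$$

or $\mathcal X$ if this set is empty. It reads only $u$ and $y_i$.

**Theorem 2.** Suppose that $b_0\le m$, $p\ge q+m+1$, and at most $q$ sensors are attacked on $[t-T,t]$.

1. If $\bigcap_iB_i(t)$ is empty, some sensor is attacked on this window.
2. Otherwise, $\bigcap_iB_i(t)$ lies within $L\omega(2\nu)$ of $x(t)$. ◇

*Proof:* By (5), every honest box contains $x(t)$, which gives 1). Also by (5), every $\chi$ retained by an honest sensor has $d_i(\chi)\le2\nu$. By Proposition 1, all but at most $m$ honest boxes lie within $L\omega(2\nu)$ of $x(t)$. There are at least $p-q-m\ge1$ such boxes, which gives 2). ∎

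### D. Resilient State Estimation

**Theorem 3.** Suppose that $b_0\le m$, $p\ge2q+m+1$, and at most $q$ sensors are attacked on $[t-T,t]$. Then the fused box of $B_1(t),\dots,B_p(t)$ contains $x(t)$ and lies within $L\omega(2\nu)$ of it. If $\nu=0$, it equals $\{x(t)\}$. If $b_1\le m$, the bound can be taken as $2L\nu/\mu$. ◇

*Proof:* By the preceding proof, at least $p-q$ boxes contain $x(t)$, and at least $p-q-m\ge q+1$ boxes satisfy the bound. Apply Lemma 4. ∎

These estimators store a window of data. We now replace them by finite-dimensional hybrid observers, using grid refinement in the spirit of [22], [23]. Let $H$ be a Lipschitz constant of all $c_i$ on $\mathcal X$; it can be chosen independently of $u$ and $y_i$. Fix an integer $N\ge1$. Observer $i$ holds a box $B_{i,k}\subset\mathcal X$ at time $kT$, starting from $B_{i,0}=\mathcal X$. On $[kT,(k+1)T]$ it proceeds as follows.

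1. Let $r$ be the diameter of $B_{i,k}$. Divide the box into $N^n$ equal cells, with $N$ along each side.
2. From the center $\chi$ of each cell, run a copy of the plant and integrate $c_i(\chi)$.
3. Keep the centers for which $c_i(\chi)\le\nu+Hr/N$.
4. Take the smallest box containing the balls of radius $Lr/N$ about the final states of the kept copies. Let $B_{i,k+1}$ be its intersection with $\mathcal X$, or $\mathcal X$ if the result is empty.

Let $\hat B_k$ be the fused box of $B_{1,k},\dots,B_{p,k}$. The input may blind the sensors in turn, so no fixed observer needs to converge. The fused box converges nevertheless.

**Theorem 4.** Suppose that $b_1\le m$ and $p\ge2q+m+1$. For any $T>0$ and $\theta,\alpha\in(0,1)$, there are $N$ and $C$, independent of $\nu$, such that the following hold on every run starting at time $0$.

1. If a fixed set of at most $q$ sensors is attacked, then $\hat B_k$ contains $x(kT)$ and lies within $\max\{2M\theta^k,\,C\nu^\alpha\}$ of it.
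2. Suppose instead that every observer starts each window from $\hat B_k$. Then the same holds with the bound $\max\{2M\theta^k,\,4L\nu/\mu\}$, even if a different set of at most $q$ sensors is attacked in each window. ◇

*Proof:* Put $\Gamma=3L$, $\kappa=4L/\mu$ and $\rho=4L(1+H/\mu)/N$. Decrease $\theta$, if necessary, so that $\log(1/\theta)/\log(\Gamma/\theta)\ge\alpha$. Take $N$ so large that $\Gamma\rho^{1/(m+1)}\le\theta$.

Let sensor $i$ be honest on the $k$-th window, and suppose that $x(kT)\in B_{i,k}$. By (5), the center nearest to $x(kT)$ is kept. Therefore $x((k+1)T)\in B_{i,k+1}$.

Let $R_{i,k}\le2M$ be the largest distance from $x(kT)$ to a point of $B_{i,k}$, so that $r\le2R_{i,k}$. Every center is within $R_{i,k}$ of $x(kT)$. Hence

$$R_{i,k+1}\le LR_{i,k}+Lr/N\le\Gamma R_{i,k}.\tag{7}$$

Call the window *good* for $i$ if (6) holds. In that case every kept center satisfies $\mu\|\chi-x(kT)\|\le2\nu+Hr/N$. Hence

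$$R_{i,k+1}\le\tfrac12\kappa\nu+\tfrac12\rho R_{i,k}\le\max\{\rho R_{i,k},\kappa\nu\}.\tag{8}$$

1\) Fix $0\le l\le k$ and consider the last $l$ windows before time $kT$. At most $m$ sensors have fewer than $l/(m+1)$ good windows among them. Otherwise, $m+1$ sensors would together have more than $ml$ bad windows, contrary to Proposition 1. For every other honest sensor, (7) and (8) give

$$R_{i,k}\le\Gamma^l\max\{2M\rho^{l/(m+1)},\kappa\nu\}\le2M\max\{\theta^l,\Gamma^l\epsilon\},\qquad\epsilon:=\frac{\kappa\nu}{2M}.$$

There are at least $q+1$ such sensors. By Lemma 4, $\hat B_k$ contains $x(kT)$ and satisfies this bound for every $l\le k$.

If $\epsilon=0$, take $l=k$. If $\epsilon\ge1$, use the trivial bound $2M$. Otherwise, let $l^*$ be the least integer with $\theta^{l^*}\le\Gamma^{l^*}\epsilon$. Then $l^*\le1+\log(1/\epsilon)/\log(\Gamma/\theta)$, so $\Gamma^{l^*}\epsilon\le\Gamma\epsilon^\alpha$. Taking $l=\min\{k,l^*\}$ proves the claim with $C=2M\Gamma(\kappa/2M)^\alpha$.

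2\) In each window, at least $q+1$ honest sensors satisfy (8), all starting from $\hat B_k$. By Lemma 4, the fused box continues to contain the state and obeys (8) as well. Since $\rho\le\theta$, induction completes the proof. ∎

**Remark 2.** Between the times $kT$, one can run the plant from the center of $\hat B_k$, which multiplies the error bound by at most $L$. The fusion step is linear in $p$, but the observers are not small. Each contains $N^n$ copies of the plant, and $N$ depends on the margin $\mu$, which we do not quantify. No polynomial bound in $n$ is claimed. ◇

### E. Necessity of the Number of Sensors

**Theorem 5.** Suppose that $n>2m$ and that $[f,G]$ has rank $m+1$ at an interior point $x_0$ of $\mathcal X$. For almost every choice of sensors and every $J\subset[p]$ with $|J|=m$, there are two distinct runs, with a common smooth input, on which the sensors in $J$ give equal outputs. ◇

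*Proof:* Relabel the sensors so that $J=[m]$, and let $h_J=(h_i)_{i\in J}$. Fix $u_0$ in the interior of $\mathcal U$, and put

$$F_0=F(\cdot,u_0),\qquad \beta=Dh_JF_0,\qquad \Pi=Dh_JG.$$

Choose a vector $\xi^*$ independent of $F_0(x_0)$, and a basis $\ell_1,\dots,\ell_{n-1}$ of its annihilator. Define

$$\Psi=(h_J,\beta,\ell_{2m+1},\dots,\ell_{n-1}):\mathbb R^n\to\mathbb R^{n-1}.$$

Let $\xi$ be the generalized cross product of the rows of $D\Psi(x_0)$. Then $\Delta:=\det(D\Pi(x_0)\xi)$ is a polynomial in the second-order jet of $h_J$ at $x_0$.

To see that this polynomial is nonzero, it suffices to arrange at $x_0$ that

$$Dh_i=\ell_i,\qquad D\beta_i=\ell_{m+i},\qquad D\Pi\,\xi^*=I.$$

Let $S_i$ be the Hessian of $h_i$. The second condition prescribes $S_i(F_0,\cdot)$, and the third prescribes the numbers $S_i(\xi^*,g_j)$. Since $F_0,g_1,\dots,g_m$ are independent, some covector takes these values on the $g_j$ and the value $S_i(F_0,\xi^*)$ on $F_0$. Since $F_0$ and $\xi^*$ are independent, there is a symmetric form with this covector as $S_i(\xi^*,\cdot)$ and with the prescribed $S_i(F_0,\cdot)$. Thus $\Delta\ne0$ for almost every choice of sensors.

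When $\Delta\ne0$, we have $\xi\ne0$. The level set of $\Psi$ through $x_0$ is then a curve with tangent $\xi$. For a nearby point $x_0'\neq x_0$ on this curve, $\Pi(x_0)-\Pi(x_0')$ is invertible. Start two solutions at $x_0$ and $x_0'$, and apply to both the input

$$u=u_0-\big(\Pi(x)-\Pi(x')\big)^{-1}\big(\beta(x)-\beta(x')\big).$$

Then $h_J(x)-h_J(x')$ has zero derivative and starts at zero. Since $u(0)=u_0$, both solutions are runs on a short interval. ∎

**Corollary 1.** Let Assumption 1 and the hypotheses of Theorem 5 hold, and let $\nu=0$. For almost every choice of sensors, $b_0=m$ and the following hold.

1. The data $(u,y)$ on $[0,T]$ determine $x(T)$, for every $T>0$, every run and every attack on at most $q$ sensors, if and only if $p\ge2q+m+1$.
2. On every run, every nonzero attack on at most $q$ sensors yields data that differ from those of all attack-free runs, if and only if $p\ge q+m+1$. ◇

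*Proof:* Theorems 1 and 5 give $b_0=m$. Let $x,x'$ and $J$ be as in Theorem 5.

1\) Sufficiency is Theorem 3. If $p\le2q+m$, split $[p]\setminus J$ into sets $I$ and $I'$ of size at most $q$. On the run $x$, let the sensors in $I$ report $h_i(x')$. On the run $x'$, let those in $I'$ report $h_i(x)$. The data coincide, but the final states differ.

2\) If $p\ge q+m+1$, an attack-free run with the same data agrees with the true run on $m+1$ sensors. Since $b_0=m$, the runs are equal, so the attack is zero. If $p\le q+m$, let all sensors outside $J$ report $h_i(x')$ on the run $x$. This reproduces the data of $x'$, and the attack is nonzero because $b_0<p$. ∎

**Remark 3.** Let $m=1$ in Theorem 5. Under the decomposition in [8, Assumption 2], two states that give the same output $h_i$ under one input have the same observable substate. They therefore give the same output under every input. Applied to $x_0,x_0'$ and the constant input $u_0$, this contradicts Lemma 5 with $s=0$. Hence, for $n\ge3$ and $f,g_1$ independent somewhere in $\mathcal X$, almost every choice of sensors lies outside the class treated in [8]. ◇

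## IV. Example

Consider the bistable plant

$$\dot x=x-x^3+u,\qquad h_i(x)=(x-\lambda_i)^2,$$

with $\mathcal X=[-2,2]$, $\mathcal U=[-1,1]$ and distinct $\lambda_i\in(0,1/4)$. A twin for sensor $i$ must be $2\lambda_i-x$, and a tangent witness forces $x\equiv\lambda_i$. In either case, the dynamics give

$$u=k_i(x):=\lambda_i^3-\lambda_i+3\lambda_i(x-\lambda_i)^2$$

almost everywhere.

If sensors $i\ne j$ are both singular, then $k_i(x)\equiv k_j(x)$. This is a nontrivial quadratic equation, so $x$ is constant. The equation $\dot x=0$ then gives

$$x\in\Big\{\lambda_i,\ \lambda_i\pm\sqrt{1-3\lambda_i^2}\Big\},$$

and likewise for $j$. The three branches are strictly increasing on $(0,1/4)$ and have disjoint ranges, so this is impossible. Hence $b_1\le1$, and Theorems 3 and 4 apply when $p\ge2q+2$.

On the other hand, the constant input $2\lambda_1-8\lambda_1^3$ has the two equilibria $\lambda_1\pm\sqrt{1-3\lambda_1^2}$, on which $h_1$ agrees. When $p\le2q+1$, the attack in Corollary 1 can thus be maintained forever, and no estimator converges on both runs.

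## V. Conclusion

Under the hypotheses of Theorem 1, an input with $m$ channels generically blinds at most $m$ sensors, and each remaining sensor determines the state alone. Resilient estimation then needs $2q+m+1$ isolated estimators and order statistics. Under the hypotheses of Corollary 1, no scheme can use fewer sensors on short intervals. Two questions remain open: how large the margin $\mu$ typically is, and whether isolated finite-dimensional observers can attain the noise exponent $\alpha=1$.

## Appendix

*Proof of Lemma 2:* Let $r$ be the largest number for which there are an open subinterval $I$, a time $t_1\in I$, and smooth functions $\psi=(\psi_1,\dots,\psi_r)$ that vanish on $z(I)$ and have independent differentials at $z(t_1)$. Complete $\psi$ to local coordinates $(\psi,\zeta)$. Shrink $I$ so that $z(I)$ lies in this chart, and put $\Sigma=\{\psi=0\}$.

Suppose that a smooth function vanishes on $z(I')$ for an open subinterval $I'\subset I$. Then its partial derivatives in $\zeta$ vanish there too. Otherwise, after multiplication by a cutoff, it could be added to $\psi$, contrary to the choice of $r$. Iterating, we obtain:

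(∗) The restriction of such a function to $\Sigma$ is flat at every point of $z(I')$.

Write $D\psi(z)Z(z,w)=C_0(z)+C_1(z)w$. Along the given solution, this expression is zero almost everywhere. Let $k$ be the largest rank of $C_1$ on $z(I)$. Shrink $I$ and the chart so that a fixed $k\times k$ minor of $C_1$ never vanishes. Solving the corresponding $k$ equations gives $w=w^*(z,\eta)$, where $\eta\in\mathbb R^{s-k}$ consists of the remaining components of $w$. The function $w^*$ is smooth and affine in $\eta$. The given input satisfies $w(t)=w^*(z(t),\eta(t))$ almost everywhere.

Put $R(z,\eta)=C_0(z)+C_1(z)w^*(z,\eta)$. On $z(I)$, every row of $C_1$ is a combination of the $k$ chosen rows, so $R$ does not depend on $\eta$ there. Moreover, $R(z(t),\eta(t))=0$ almost everywhere. By continuity, $R(\cdot,\eta)$ vanishes on $z(I)$ for every $\eta$.

For each $j$, the set of $(t,\eta)$ with $\pi_jZ(z(t),w^*(z(t),\eta))\ne0$ is open. It is also dense. Indeed, if this expression vanished on an open set, then, being affine in $\eta$, it would vanish for all $\eta$ on a subinterval. There $\pi_jz$ would be constant. Choose $(t_0,\eta)$ in all of these sets.

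In the chart, the vector field $Z(\cdot,w^*(\cdot,\eta))$ has the form $(R,Y)$. Let $\tilde z$ be its integral curve from $z(t_0)$, and let $\tilde w=w^*(\tilde z,\eta)$. Let $\bar z$ be the integral curve of $(0,Y)$ from the same point, so that $\bar z$ stays in $\Sigma$. By (∗), both $R(\bar z(t),\eta)$ and $\phi(\bar z(t))$ are $O(t^d)$ for every $d$. Gronwall's inequality gives $\tilde z-\bar z=O(t^d)$ for every $d$. Hence $\phi(\tilde z(t))$ is flat at $0$. ∎

*Proof of Lemma 3:* We use the idea of Jacobian extensions [24]. Let $\mathcal A$ be the smallest ring of functions of $(x,u)$ that contains $1$ and the components of $F$ and is closed under all $\partial/\partial x_j$. This ring is countable. For $\psi\in\mathcal A^n$, the implicit function theorem shows that $\{\psi=0,\ \det\partial_x\psi\ne0\}$ is a countable union of smooth graphs over $u$. It suffices to show that every equilibrium lies in one of these sets.

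Fix an equilibrium. Choose $\psi_1,\dots,\psi_r\in\mathcal A$ that vanish there and have independent gradients in $x$, with $r$ maximal. Suppose that $r<n$. Cramer's rule gives a vector field $Y=\sum_jY_j\,\partial/\partial x_j$, with $Y_j\in\mathcal A$, that is nonzero at the equilibrium and annihilates these gradients.

If $\psi\in\mathcal A$ vanishes at the equilibrium, its gradient there lies in their span, by maximality. So $Y\psi\in\mathcal A$ also vanishes at the equilibrium. By induction, $Y^kF$ vanishes there for every $k$. Thus $F(\cdot,\bar u)$ is flat along the integral curve of $Y$, contrary to Assumption 1. ∎

*Proof of Proposition 1:* Shift the window to $[0,T]$. If either claim fails, there are runs $(x_k,u_k)$, a fixed set $J$ of $m+1$ sensors, and points $\chi_k^i\in\mathcal X$, $i\in J$, with the following property. Writing $r_k^i=\|\chi_k^i-x_k(0)\|$, we have $r_k^i>0$ and

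$$d_i(\chi_k^i)/r_k^i\to0.$$

In case 1), the $r_k^i$ are also bounded away from zero.

Pass to a subsequence on which $u_k$ converges weak-$*$ to some $u$. Since $\mathcal U$ is closed and convex, $u$ is an input. By the Arzelà–Ascoli theorem, we may also assume that $x_k\to x$ and $\varphi_{\chi_k^i}\to x^i$ uniformly. Since $F$ is affine in the input, the limits solve the integral equation with input $u$. In particular, $(x,u)$ is a run.

If $x^i(0)\ne x(0)$, then $d_i(\chi_k^i)\to0$ shows that $x^i$ stays in $\mathcal X$ and is a twin for sensor $i$. In case 1), this holds for all $i\in J$, which contradicts $b_0\le m$.

In case 2), it may happen that $x^i=x$. Then put $\xi_k=(\varphi_{\chi_k^i}-x_k)/r_k^i$. It satisfies

$$\dot\xi_k=\Big(A_{k,0}+\sum_{j=1}^m u_{k,j}A_{k,j}\Big)\xi_k,\qquad\|\xi_k(0)\|=1,$$

where $A_{k,0}$ and $A_{k,j}$ are the averages of $Df$ and $Dg_j$ over the segment between the two solutions. These converge uniformly to $Df(x)$ and $Dg_j(x)$. As above, a subsequence of $\xi_k$ converges uniformly to a nonzero solution of $\dot\xi=\partial_xF(x,u)\xi$. From $d_i(\chi_k^i)/r_k^i\to0$ we obtain $\int_0^T|Dh_i(x)\xi|\,dt=0$. Thus every sensor in $J$ is singular, which contradicts $b_1\le m$. ∎
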